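\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}\def\tB{{\tens{B}}}\def\tE{{\tens{E}}}
\def\tU{{\tens{U}}}\def\tV{{\tens{V}}}\def\tX{{\tens{X}}}
\def\tY{{\tens{Y}}}\def\tZ{{\tens{Z}}}
\def\R{{\mathbb{R}}}\def\F{{\mathbb{F}}}\def\E{{\mathbb{E}}}
\def\rec{{\mathcal{R}}}
\def\bcirc{{\mathrm{bcirc}}}

\title{Condition-free methods for t-product tensor regression with factorized operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iterative methods for regression with a factorized operator either invert the factors one at a time, which is correct only for special shapes, or iterate on the product, whose condition number can be exponential in the number $L$ of factors. We give a randomized method with neither restriction. For factors of any shape, rank and conditioning, and for any right-hand side, it returns the exact least-norm least-squares solution of a problem in which each factor has been changed by a relative amount at most $\varepsilon$. Up to logarithmic factors it makes $L^6/\varepsilon$ passes over the data. The power of $\varepsilon$ is optimal, and exponentially many passes are necessary if the factors may not be changed. The same rescaling technique makes randomized Gauss-Seidel converge linearly at a rate set by the distance of the factors to a singular product. The results hold for t-product tensors and, in particular, for matrices.
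\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the factorized regression problem
\begin{equation}\label{eq:problem}
\min_{\tX\in\R^{n_L\times 1\times p}}\|\tA_1\tA_2\cdots\tA_L\tX-\tB\|_F^2,
\end{equation}
where $\tA_i\in\R^{n_{i-1}\times n_i\times p}$, $\tB\in\R^{n_0\times1\times p}$, and all products are t-products~\cite{KM}. We seek the solution of least norm, $\tA^\dagger\tB$ with $\tA=\tA_1\cdots\tA_L$, without forming $\tA$. A right-hand side with several column slices is treated one slice at a time. The case $p=1$ is the matrix problem.

Castillo et al.~\cite{source} recently developed Gauss-Seidel methods for $L=2$; a video that has been blurred twice is a typical instance. Their rates depend on the two factors separately. This matters more as $L$ grows, since $L$ factors of condition number $2$ can have a product of condition number $2^L$. However, their guarantees cover only some shapes of the factors, and they report that the methods fail in the three shaded cases of~\cite[Table~1]{source}. We ask whether every factorized problem can be solved without paying for the conditioning of the product.

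The answer depends on how accuracy is measured. If the factors are regarded as exact, it is no, even when each is well conditioned. If each factor is known only to relative accuracy $\varepsilon$, it is yes, and the cost then involves no condition number at all.

\subsection{Notation}\label{sec:notation}
Tensors are written in bold calligraphic letters. A star denotes the conjugate transpose and a dagger the Moore--Penrose pseudoinverse. We put $\langle a,b\rangle=a^*b$ and $D=n_0+\dots+n_L$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\tA\|=\|\bcirc(\tA)\|$, where $\bcirc(\tA)$ is the block-circulant matrix of $\tA$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We normalize the factors so that $\|\tA_i\|\le1$.

\begin{definition}
An \emph{$\varepsilon$-perturbation} of $\tA$ is a product $\widetilde{\tA}=(\tA_1+\tE_1)\cdots(\tA_L+\tE_L)$ with real tensors $\tE_i$ such that $\|\tE_i\|\le\varepsilon$ for all $i$.
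\end{definition}

Arithmetic is exact, and cost is counted in passes. In one \emph{pass} an algorithm applies each of $\tA_L,\dots,\tA_1$ and then each of $\tA_1^*,\dots,\tA_L^*$ to one column slice of its choice. This is the cost of one iteration of LSQR~\cite{PS} on~\eqref{eq:problem}. A pass can be carried out by reading the factors one column slice at a time.

\begin{fact}[\cite{KM}]\label{fact:fourier}
The discrete Fourier transform along the third mode turns a tensor into $p$ matrices, indexed by frequencies $0,\dots,p-1$. The t-product, the conjugate transpose and the pseudoinverse act on each frequency separately. The norm $\|\cdot\|$ is the maximum, and $\|\cdot\|_F^2$ the mean, of the same quantity over the frequencies. A tensor is real exactly when its matrices at frequencies $k$ and $-k$ (mod $p$) are complex conjugates for all $k$.
\end{fact}

We therefore state all algorithms for matrices $A_i\in\F^{n_{i-1}\times n_i}$ and $b\in\F^{n_0}$, with $\F=\R$ or $\mathbb C$. On tensors they are run in parallel at the frequencies $0\le k\le p/2$, with $\F=\R$ for $k\in\{0,p/2\}$, and the other frequencies are filled in by conjugation. One tensor pass serves all of these runs, and the resulting solutions and perturbations are real. It thus suffices to prove our upper bounds for matrices, with failure probability $\rho/p$ in place of $\rho$.

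\subsection{Factorized Kaczmarz and Gauss-Seidel methods}
Ma, Needell and Ramdas~\cite{MNR} proposed to solve $UVx=b$ by alternating Kaczmarz steps on $Uz=b$ and $Vx=z$. This was carried over to tensors in~\cite{facK}. In~\cite{source} the Kaczmarz steps are replaced by steps of tensor randomized block Gauss-Seidel (TRBGS), which builds on~\cite{LL}. All of these methods fit $z$ first and then fit $x$ to $z$. That solves the regression problem when $U$ has full column rank and $Vx=U^\dagger b$ is consistent, but not in general.

The alternative is a Krylov method such as LSQR on the product. It is always correct, but its iteration bound is proportional to the condition number of the product. For a single matrix that dependence cannot be improved~\cite{DEM,Shamir}.

\subsection{Backward error and matrix products}
Backward error in each factor is the usual standard for dense computations with matrix products~\cite{BGV,Watkins}. Those algorithms apply orthogonal transformations to the factors, at a cost cubic in the dimension. For iterative methods, Derezi\'nski, Nakatsukasa and Rebrova~\cite{DNR} recently showed that the backward error of a single positive semidefinite system can be reduced at a rate independent of its condition number.

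A solver for one matrix extends to square nonsingular factors by solving with each in turn. It does not extend in this way to~\eqref{eq:problem}, where the correct intermediate vectors depend on all the factors at once. Nor is a small backward error for the product enough, because a small change in a product need not come from small changes in its factors. We know of no earlier iterative method for~\eqref{eq:problem} that attains a given factorwise backward error in a number of passes polynomial in $L$ and $\log D$.

\subsection{Rescaling methods}
Several ingredients of our methods come from elsewhere. Giving each factor its own scalar weight is the diagonal scaling used to bound the structured singular value~\cite{Doyle}. We control the weights through their product, as in rescaling algorithms for conic feasibility~\cite{Chubanov,DVZ}. We merge vectors by the Gaussian rounding of~\cite{LSTZ}, and our outer iteration is matching pursuit~\cite{MZ}. Rank-one backward perturbations are classical; see~\cite{RG} and~\cite[Chapter~20]{Higham}. Changing a matrix only where it has not yet been recorded is the resisting oracle of~\cite{NY}, which here works for the algorithm and not against it.

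\subsection{Contributions and Organization}
Our main result is Theorem~\ref{thm:main}. It computes $\widetilde{\tA}^\dagger\tB$ exactly, for an $\varepsilon$-perturbation $\widetilde{\tA}$, in $L^6/\varepsilon$ passes up to logarithmic factors. It makes no assumption on shapes, ranks, conditioning or consistency. It rests on Theorem~\ref{thm:damped}, which solves a damped problem at a cost polylogarithmic in the damping parameter.

Theorem~\ref{thm:gs} concerns the unperturbed problem. It constructs weights under which TRBGS converges linearly for factors of any shape whose product has full column rank, and it yields linearly convergent methods for the three cases left open in~\cite{source}. Theorem~\ref{thm:lower} gives complementary lower bounds. The methods and results are stated in Section~\ref{sec:methods}, and the proofs are in Section~\ref{sec:proofs}.

\section{Methods and Main Results}\label{sec:methods}

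We treat damped regression in Section~\ref{sec:damped}, the least-norm solution in Section~\ref{sec:leastnorm}, Gauss-Seidel in Section~\ref{sec:gs} and lower bounds in Section~\ref{sec:lower}. The subroutine $\textsc{Lanczos}(F,N,\eta)$ approximately minimizes a Hermitian form $F$ subject to $N(z)=1$. It is specified in Lemma~\ref{lem:lanczos}.

\subsection{A rescaling method for damped factorized regression}\label{sec:damped}

The algorithms maintain a \emph{chain} $C_1,\dots,C_L$ of perturbed factors, with product $C$. The perturbations are known matrices of low rank, so a product with $C_i$ costs one product with $A_i$. The \emph{forward orbit} of $x$ and the \emph{backward orbit} of $y$ are the sequences
\[
z_L=x,\quad z_{i-1}=C_iz_i,\qquad\text{and}\qquad y_0=y,\quad y_i=C_i^*y_{i-1}.
\]
A \emph{record} $\rec$ is a finite list of such orbits. Let $P_i$ be the orthogonal projector onto the orthogonal complement of the recorded vectors $z_i$, and define $Q_i$ in the same way from the recorded vectors $y_{i-1}$. Adding $E_i$ to $C_i$ is \emph{admissible} if $E_i=Q_iE_iP_i$. Every recorded orbit remains an orbit after an admissible change. The matrix
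\[
G_i=C_i-Q_iC_iP_i=C_i(I-P_i)+(I-Q_i)C_iP_i
\]
is determined by the record. The \emph{adjoint chain} $C_L^*,\dots,C_1^*$ has the same record, with forward and backward orbits exchanged, and its admissible changes are the adjoints of those above.

For $\mu\in(0,1]$, consider the subspace $\mathcal G(C)$ of $\F^{n_0}\times\F^{n_L}$ and its orthogonal complement,
\begin{equation}\label{eq:graph}
\mathcal G(C)=\{(Cx,\mu x): x\in\F^{n_L}\},\qquad \mathcal G(C)^\perp=\{(\mu y,-C^*y):y\in\F^{n_0}\}.
\end{equation}
Minimizing $\|Cx-b\|^2+\mu^2\|x\|^2$ amounts to projecting $(b,0)$ onto $\mathcal G(C)$. The isometry $J(f,g)=(-g,f)$ maps $\mathcal G(C)^\perp$ onto $\mathcal G(C^*)$, so one procedure can search both subspaces.

Algorithm~\ref{alg:search} is that procedure. Given a unit vector $c$, it changes the chain slightly and finds an element of the new $\mathcal G(C)$ that is correlated with $c$. For a tuple $z=(z_0,\dots,z_L)$ with $z_i\in\F^{n_i}$, put
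\begin{equation}\label{eq:uvr}
o=(z_0,\mu z_L),\qquad u_i=P_iz_i,\qquad v_i=z_{i-1}-G_iz_i,\qquad r_i=z_{i-1}-C_iz_i=v_i-Q_iC_iu_i .
\end{equation}
Let $\mathcal S$ be the space of tuples with $Q_iv_i=v_i$ for all $i$, or equivalently $Q_ir_i=r_i$. For weights $s_1,\dots,s_L>0$, define on $\mathcal S$ the forms
\begin{equation}\label{eq:forms}
N_s(z)=\|o\|^2+\sum_{i=1}^L\frac{\|u_i\|^2+\|v_i\|^2}{s_i},\qquad
F_s(z)=\theta^2\big(\|o\|^2-2|\langle c,o\rangle|^2\big)+\sum_{i=1}^L\frac{\|r_i\|^2}{s_i},
\end{equation}
where $\theta$ is set in the algorithm. A small value of $F_s/N_s$ says that the residuals $r_i$ are small on a weighted average. We need each $r_i$ to be small compared with its own $u_i$, and the $u_i$ may have exponentially different sizes. The loop in Algorithm~\ref{alg:search} discovers these sizes.

\begin{algorithm}[ht]
\caption{Search for a correlated orbit (updates $C$ and $\rec$ in place)}\label{alg:search}
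\begin{algorithmic}
\Procedure{Search}{$C,\rec,c,\mu,\gamma$}
\State $\theta=\gamma/(100L)$, \ $T=\lceil 3+L\log_2(32/\mu^2)\rceil$, \ $\eta=\theta/\sqrt T$, \ $s_1=\dots=s_L=1$, \ $m=0$
\While{$m<2$}
\State $z=\textsc{Lanczos}(F_s,N_s,\eta)$; \ \textbf{if} $F_s(z)>\eta^2$ \textbf{then return} \emph{fail}
\State Store $z$; \ $m\gets m+\|o\|^2$; \ $s_i\gets s_i+\|u_i\|^2+\|v_i\|^2$ for all $i$
\EndWhile
\Repeat
\State $z=$ a combination of the stored tuples with independent real standard normal coefficients
\Until{$\|o\|^2\le15$, \ $|\langle c,o\rangle|\ge\frac1{12}$, \ and $\|r_i\|\le\gamma\max\{1/L,\|u_i\|\}$ for all $i$}
\State $C_i\gets C_i+r_iu_i^*/\|u_i\|^2$ for every $i$ with $\|u_i\|\ge1/L$
\State Add to $\rec$ the forward orbit of $z_L$ under the new chain
\State \Return $z_L$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Every vector has at least half of its squared norm in one of the two subspaces~\eqref{eq:graph}. Algorithm~\ref{alg:split} uses this to remove a fixed fraction of the remainder in each iteration. The record ensures that later changes to the chain do not spoil earlier iterations.

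\begin{algorithm}[ht]
\caption{Splitting along $\mathcal G(C)\oplus\mathcal G(C)^\perp$ (updates $C$ and $\rec$ in place)}\label{alg:split}
\begin{algorithmic}
\Procedure{Split}{$C,\rec,c,\mu,\delta,\xi$}
\State $K=\lceil2\cdot10^4\ln(1/\delta)\rceil$, \ $x=0$, \ $y=0$
\For{$k=1,\dots,K$, stopping early if $c=0$}
\State $x'=\textsc{Search}(C,\rec,c/\|c\|,\mu,\xi/K)$, \ $y'=0$
\If{this search fails}
\State $y'=\textsc{Search}(C^*,\rec,Jc/\|c\|,\mu,\xi/K)$, \ $x'=0$; \ abort if this also fails
\EndIf
\State $h=(Cx',\mu x')+(\mu y',-C^*y')$, \ $\alpha=\langle h,c\rangle/\|h\|^2$
\State $x\gets x+\alpha x'$, \ $y\gets y+\alpha y'$, \ $c\gets c-\alpha h$
\EndFor
\State \Return $(x,y)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:damped}
Let $\varepsilon,\mu\in(0,1]$, $\delta,\rho\in(0,1/2]$ and $\Lambda=L+\log(1/\mu)$. For any factors with $\|\tA_i\|\le1$ and any $\tB$, Algorithm~\ref{alg:split} applied to suitably scaled data yields, with probability at least $1-\rho$, a tensor $\tX$ and an $\varepsilon$-perturbation $\widetilde{\tA}$ such that
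\[
\|\widetilde{\tA}(\tX-\tX_\mu)\|_F^2+\mu^2\|\tX-\tX_\mu\|_F^2\le\delta^2\|\tB\|_F^2,
\]
where $\tX_\mu=\mathrm{argmin}_{\tY}\,\|\widetilde{\tA}\tY-\tB\|_F^2+\mu^2\|\tY\|_F^2$. The number of passes is
\[
O\Big(\frac{L^{5/2}\Lambda^{3/2}}{\varepsilon}\,\log^2\frac1\delta\,\log\frac{Dp\Lambda}{\delta\rho}\Big).
\]
\end{theorem}

For comparison, the standard iteration bound for damped LSQR is proportional to $1/\mu$. Here $\mu$ may be exponentially small in $L$ at polynomial cost, and the next method depends on this.

\subsection{The least-norm solution for arbitrary factors}\label{sec:leastnorm}

Letting $\mu$ tend to zero is not enough, since the perturbed product may have singular values at every scale. Algorithm~\ref{alg:leastnorm} first finds an approximate least-squares solution of norm at most $2\xi^{-L}$, together with a residual that is exactly orthogonal to the range. It uses the fact that an orbit which shrinks by a factor $\xi^L$ must shrink by a factor $\xi$ at some single step, where a small rank-one change can redirect it. A last call to \textsc{Split} then moves the solution into the row space.

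\begin{algorithm}[ht]
\caption{Least-norm solution, for $\|A_i\|\le1/2$, $\|b\|=1$ and $0<\xi\le1/20$}\label{alg:leastnorm}
\begin{algorithmic}
\Procedure{Fit}{$A_1,\dots,A_L$}
\State \textbf{if} $L=0$ \textbf{then return} (empty chain, $b$, $0$)
\State $C_i=A_i$, \ $\mu=\xi^{2L+2}$, \ $(x,y)=\textsc{Split}(C,\emptyset,(b,0),\mu,\xi,\xi)$, \ $w=\mu y$
\State Compute the forward orbit $(z_i)$ of $x$ and the backward orbit $(w_i)$ of $w$
\If{$\|x\|>2\xi^{-L}$}
\State Take the largest $j$ with $\|z_{j-1}\|<\xi\|z_j\|$; rescale $x$ and $(z_i)$ so that $\|z_j\|=2\xi^{-j}$
\State $((C_1,\dots,C_{j-1}),x',w)\gets\textsc{Fit}(A_1,\dots,A_{j-1})$
\State $C_j\gets C_j+(x'-z_{j-1})z_j^*/\|z_j\|^2$
\ElsIf{$\|w\|\le\xi$}
\State $w\gets0$
\Else
\State Take the smallest $j$ with $\|w_j\|\le\xi\|w_{j-1}\|$; \ $C_j\gets C_j-w_{j-1}w_j^*/\|w_{j-1}\|^2$
\EndIf
\State \Return $(C,x,w)$
\EndProcedure
\Procedure{LeastNorm}{$A_1,\dots,A_L,b,\xi$}
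\State $(C,\bar x,w)=\textsc{Fit}(A_1,\dots,A_L)$, \ $\rec=\{$forward orbit of $\bar x$, backward orbit of $w\}$
\State $\mu=\xi^{L+1}/6$, \ $(q,y)=\textsc{Split}(C,\rec,(0,\bar x),\mu,\mu,\xi)$, \ $x=-C^*y$
\State \Return $x/\|Cx+w\|$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1]$ and $\rho\in(0,1/2]$. Let $\tA_1,\dots,\tA_L$ be any conformable tensors with $\|\tA_i\|\le1$, and let $\tB$ be arbitrary. With probability at least $1-\rho$, Algorithm~\ref{alg:leastnorm} applied to suitably scaled data yields a tensor $\tX$ and real tensors $\tE_i$ such that
\[
\tX=\big((\tA_1+\tE_1)\cdots(\tA_L+\tE_L)\big)^\dagger\tB,\qquad\|\tE_i\|\le\varepsilon\quad(1\le i\le L).
\]
The number of passes is
\[
O\Big(\frac{L^6}{\varepsilon}\,\log^{7/2}\frac2\varepsilon\,\log\frac{Dp}{\varepsilon\rho}\Big).
\]
\end{theorem}

Thus the computed solution is no further from $\tA^\dagger\tB$ than an uncertainty of size $\varepsilon$ in the factors could move it.

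The arithmetic between passes is linear in $D$. To see this, let $V_i$ be the span of all recorded vectors in $\F^{n_i}$. The matrix $G_i$ vanishes on $V_i^\perp$ and maps into $V_{i-1}$. Hence $\mathcal S$ is the $N_s$-orthogonal sum of a subspace of $\bigoplus_iV_i$, which has dimension $O(L^2\log(2/\varepsilon))$, and of the spaces $V_i^\perp$, on each of which $N_s$ is a multiple of the squared Euclidean norm. Apart from the tridiagonal eigenproblems in \textsc{Lanczos}, the extra work per pass and frequency is therefore $D\cdot\mathrm{poly}(L,\log(2/\varepsilon))$.

\subsection{A randomized Gauss-Seidel method for factors of any shape}\label{sec:gs}

A consistent system $A_1\cdots A_Lx=b$ is equivalent to the stacked system
\begin{equation}\label{eq:stacked}
s_1^{-1/2}A_1z_1=s_1^{-1/2}b,\qquad s_i^{-1/2}(A_iz_i-z_{i-1})=0\quad(2\le i\le L),\qquad x=z_L,
\end{equation}
for any positive weights. A column of its matrix contains one column of one factor and at most one further nonzero entry. A Gauss-Seidel step on~\eqref{eq:stacked} therefore reads one column of one factor, as in~\cite{source}. The difference is that the inner equations now act back on the outer unknowns. Algorithm~\ref{alg:gs} chooses the weights using the forms
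\[
F^0_s(z)=\sum_{i=1}^L\frac{\|z_{i-1}-A_iz_i\|^2}{s_i},\qquad N^0_s(z)=\sum_{i=1}^L\frac{\|z_{i-1}\|^2+\|z_i\|^2}{s_i},
\]
defined on tuples with $z_0=0$. For tensors the weights depend on the frequency, so they are tubes, and the final iteration is TRBGS with blocks of size one.

\begin{algorithm}[ht]
\caption{Rescaled factorized Gauss-Seidel}\label{alg:gs}
\begin{algorithmic}
\Procedure{RescaledGS}{$A_1,\dots,A_L,b,\Delta,k$}
\State $T=\lceil9L+2L^2\log_2(4/\Delta)\rceil$, \ $\eta=\Delta/(200L\sqrt T)$, \ $s_1=\dots=s_L=1$
\While{$z=\textsc{Lanczos}(F_s^0,N_s^0,\eta)$ satisfies $F_s^0(z)\le\eta^2$}
\State $s_i\gets s_i+\|z_{i-1}\|^2+\|z_i\|^2$ for all $i$
\EndWhile
\State Starting from zero, take $k$ Gauss-Seidel steps on~\eqref{eq:stacked} with independent uniform columns
\State \Return the block $z_L$ of the last iterate
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gs}
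Let $\Delta\in(0,1]$ and $\rho\in(0,1/2]$. Suppose that $\bcirc(\widetilde{\tA})$ has full column rank for every $\Delta$-perturbation $\widetilde{\tA}$, and that $\tB=\tA\tX^\ddagger$. Then the loop in Algorithm~\ref{alg:gs} ends after $O(T\eta^{-1}\log(DpT/\rho))$ passes. With probability at least $1-\rho$, the weights it finds are such that the Gauss-Seidel iterates satisfy
\[
\E\|\tX^{(k)}-\tX^\ddagger\|_F^2\le\frac{2^{T+1}}{\eta^2}\Big(1-\frac{\eta^2}{4D}\Big)^k\|\tB\|_F^2\qquad\text{for all }k.
\]
Here $T=O(L^2\log(4/\Delta))$ and $\eta^{-2}=O(L^4\Delta^{-2}\log(4/\Delta))$.
\end{theorem}

If all factors have full column rank, any $\Delta<\min_i\sigma_{\min}(\bcirc(\tA_i))$ is allowed, but the theorem also admits under-determined factors. For an inconsistent problem with $\tA$ of full column rank, it applies to the $2L$ factors of $\tA^*\tA\tX=\tA^*\tB$. For $\tA$ of full row rank, it applies to $\tA\tA^*\tY=\tB$, and $\tA^*\tY$ is the least-norm solution. In these two cases $\Delta$ refers to the longer chain, and row slices are read as well. For generic factors, they cover the three shaded cases of~\cite[Table~1]{source}.

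\subsection{Lower bounds}\label{sec:lower}

The last result shows that the power of $\varepsilon$ in Theorem~\ref{thm:main} is optimal, that the perturbation cannot be dropped, and that Krylov methods on the product cannot match the theorem. Parts (a) and (b) are reductions to the lower bound of~\cite{DEM}. They apply to all adaptive randomized algorithms that access the factors through passes and succeed with probability at least $2/3$ in every dimension.

\begin{theorem}\label{thm:lower}
The following hold already for real matrices, that is, for $p=1$.
\begin{enumerate}
\item[(a)] For $L=1$ and small $\varepsilon$, returning $\widetilde A^\dagger b$ for some $\varepsilon$-perturbation $\widetilde A$ takes $\Omega(1/\varepsilon)$ passes.
\item[(b)] Let $\kappa\ge2$, with $\kappa^L$ larger than an absolute constant. Finding $x$ with $\|Ax-b\|\le2\min_{x'}\|Ax'-b\|$ takes $\Omega(\kappa^L)$ passes, even if every factor has full column rank and condition number at most $2\kappa$.
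\item[(c)] Let $1\le k\le4^{(L-2)/3}$. There are square factors with singular values in $[1/2,1]$, and a vector $b$, such that $\mathrm{span}\{(A^*A)^jA^*b:0\le j<k\}$ does not contain $\widetilde A^\dagger b$ for any $\frac1{20L}$-perturbation $\widetilde A$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:gs}, consistent systems with factors as in (b) can be solved at a cost polynomial in $L$ and $\kappa$. Inconsistency alone therefore makes the unperturbed problem exponentially harder.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Lemmas}

We need four lemmas. The first specifies the subroutine \textsc{Lanczos}.

\begin{lemma}\label{lem:lanczos}
Let $N$ be a known positive definite Hermitian form on a known space of dimension at most $D$. Let $F\le2N$ be a Hermitian form whose matrix can be applied in $O(1)$ passes, and let $\eta,\rho'\in(0,1)$. There is a procedure $\textsc{Lanczos}(F,N,\eta)$ that uses $O(\eta^{-1}\log(2D/\rho'))$ passes and returns $z$ with $N(z)=1$. If $\min F/N\le\eta^2/2$, then $F(z)\le\eta^2$ with probability at least $1-\rho'$.
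\end{lemma}

\begin{proof}
We use~\cite[Theorem~4.2]{KW}. For a real symmetric positive definite $d\times d$ matrix, $k$ Lanczos steps from a uniformly random unit vector give a Rayleigh quotient at least $(1-\beta)\lambda_{\max}$, except with probability at most $1.648\sqrt d\,e^{-\sqrt\beta(2k-1)}$. Let $H$ be the matrix of $F$ in an $N$-orthonormal basis over $\R$, so that $d\le2D$. Apply the result to $3I-H$ with $\beta=\eta^2/6$, and note that $(1-\eta^2/6)(3-\eta^2/2)\ge3-\eta^2$.
\end{proof}

We say that a call \emph{errs} if $\min F/N\le\eta^2/2$ but $F(z)>\eta^2$. Each call uses fresh randomness. We take $\rho'$ to be the allowed failure probability divided by a bound on the number of calls, so we may assume below that no call errs.

The second lemma merges several tuples into one that is good at every factor.

\begin{lemma}\label{lem:mix}
Let $g\in\R^t$ be a standard normal vector. For any real or complex matrix $M$ with $t$ columns and any $\beta>0$,
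\begin{equation}\label{eq:smallball}
\mathbb P\big(\|Mg\|^2<\beta\|M\|_F^2\big)\le\sqrt{e\beta}.
\end{equation}
Let $0<\theta\le1/4$. For $1\le i\le L$, let $\mathbf u_i,\mathbf v_i,\mathbf r_i$ be matrices with $t$ columns, put $s_i=1+\|\mathbf u_i\|_F^2+\|\mathbf v_i\|_F^2$, and suppose that
\[
\|\mathbf v_i\|_F\le\|\mathbf u_i\|_F+\|\mathbf r_i\|_F,\qquad\sum_{i=1}^L\frac{\|\mathbf r_i\|_F^2}{s_i}\le4\theta^2 .
\]
Then $s_i\le2+6\|\mathbf u_i\|_F^2$. Moreover, with probability at least $3/5$, all $i$ satisfy
\begin{equation}\label{eq:mix}
s_i\le2+432L^2\|\mathbf u_ig\|^2\qquad\text{and}\qquad\|\mathbf r_ig\|\le100\,\theta\max\{1,L\|\mathbf u_ig\|\}.
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:smallball}, stack real and imaginary parts to make $M$ real, and scale so that $\|M\|_F=1$; the case $M=0$ is trivial. If $\sigma_j$ are the singular values of $M$, then
\[
\E\, e^{-\|Mg\|^2/(2\beta)}=\prod_j(1+\sigma_j^2/\beta)^{-1/2}\le(1+1/\beta)^{-1/2}\le\sqrt\beta .
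\]
Markov's inequality gives~\eqref{eq:smallball}.

Next, $s_i\le1+3\|\mathbf u_i\|_F^2+2\|\mathbf r_i\|_F^2\le1+3\|\mathbf u_i\|_F^2+s_i/2$, which is the first claim on $s_i$. By~\eqref{eq:smallball} and a union bound, $\|\mathbf u_i\|_F^2\le72L^2\|\mathbf u_ig\|^2$ for all $i$, except with probability at most $\sqrt{e/72}<1/5$. By Markov's inequality, $\sum_i\|\mathbf r_ig\|^2/s_i\le20\theta^2$, except with probability at most $1/5$. These two events imply~\eqref{eq:mix}, since $20\cdot434<100^2$.
\end{proof}

The third lemma is the central step. The product of the weights nearly doubles in every round of Algorithm~\ref{alg:search}, while the chain structure keeps each weight below $32/\mu^2$.

\begin{lemma}\label{lem:search}
Let $0<\gamma\le1/24$, $\mu\in(0,1]$, $\|c\|=1$ and $\|C_i\|\le1-\gamma$. Then \textsc{Search} makes at most $T$ calls to \textsc{Lanczos}, and the following hold.
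\begin{enumerate}
\item[(i)] If the projection of $c$ onto $\mathcal G(C)$ has squared norm at least $1/2$ and no call errs, then the search does not fail.
\item[(ii)] If the search does not fail, it changes each factor admissibly by at most $\gamma$ in norm. For its output $x$ and the new product $C$, the vector $h=(Cx,\mu x)$ is nonzero and $|\langle c,h\rangle|\ge\|h\|/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that Lemma~\ref{lem:lanczos} applies. The space $\mathcal S$ and the form $N_s$ are determined by the record and the weights. If $N_s(z)=0$, then $z_L=0$ and $z_{i-1}=G_iz_i$ for all $i$, so $z=0$. By~\eqref{eq:uvr}, $\|r_i\|\le\|u_i\|+\|v_i\|$, so $F_s\le2N_s$ whatever the weights are. Applying the matrix of $F_s$ takes one product with each $C_i$ and each $C_i^*$.

For (i), the projection of $c$ is the vector $o$ of some forward orbit $z$. This orbit lies in $\mathcal S$ and has $r_i=0$. Since $\langle c,o\rangle=\|o\|^2\ge1/2$, we have $F_s(z)=\theta^2(\|o\|^2-2\|o\|^4)\le0$ for every $s$. So a call that does not err returns a tuple with $F_s\le\eta^2$.

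We next bound the number of rounds. Suppose that $t\le T$ rounds have been completed. Let $\mathbf z_i,\mathbf u_i,\mathbf v_i,\mathbf r_i,\mathbf o$ be the matrices whose columns are the corresponding vectors of the $t$ stored tuples. Then
\[
s_i=1+\|\mathbf u_i\|_F^2+\|\mathbf v_i\|_F^2,\qquad m=\|\mathbf o\|_F^2,\qquad a:=\|c^*\mathbf o\|_F^2\le m .
\]
Each stored tuple has $\|o\|^2\le N_s(z)=1$, so $m<3$. Add the inequalities $F_s(z)\le\eta^2$ over the rounds. Since the weights only increase, the current weights satisfy
\begin{equation}\label{eq:sum}
\sum_{i=1}^L\frac{\|\mathbf r_i\|_F^2}{s_i}+\theta^2(m-2a)\le t\eta^2\le\theta^2 .
\end{equation}
The sum over $i$ is thus at most $\theta^2(1+m)\le4\theta^2$. Also $\mathbf v_i=\mathbf r_i+Q_iC_i\mathbf u_i$, so the hypotheses of Lemma~\ref{lem:mix} hold.

Put $\zeta_i=\max\{1,\|\mathbf z_i\|_F\}$. Lemma~\ref{lem:mix} gives $s_i\le8\zeta_i^2$, and hence $\|\mathbf r_i\|_F\le2\theta\sqrt{s_i}\le6\theta\zeta_i$. From $\mathbf z_{i-1}=C_i\mathbf z_i+\mathbf r_i$ we get $\zeta_{i-1}\le(1+6\theta)\zeta_i$. From $\mu^2\|\mathbf z_L\|_F^2\le m$ we get $\zeta_L^2\le3/\mu^2$. Therefore
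\[
s_i\le24\,e^{12\theta L}/\mu^2\le32/\mu^2\qquad\text{for all }i.
\]
On the other hand, a round multiplies $\prod_is_i$ by
\[
\prod_{i=1}^L\Big(1+\frac{\|u_i\|^2+\|v_i\|^2}{s_i}\Big)\ge1+N_s(z)-\|o\|^2=2-\|o\|^2\ge2^{1-\|o\|^2}.
\]
It follows that $2^{t-3}<2^{t-m}\le(32/\mu^2)^L$, that is, $t<T$. So $T$ rounds are never completed, and there are at most $T$ calls.

For (ii), the loop has ended with $m\ge2$, and~\eqref{eq:sum} gives $a\ge1/2$. Consider a combination of the stored tuples with coefficient vector $g$. By Markov's inequality, $\|\mathbf og\|^2>15$ has probability at most $1/5$. By~\eqref{eq:smallball} with $\beta=1/72$, the event $|c^*\mathbf og|<1/12$ has probability at most $1/5$. The second inequality in~\eqref{eq:mix} is the remaining acceptance condition, because $100\theta=\gamma/L$. So each trial is accepted with probability at least $1/5$. The trials need no passes, since the $\mathbf r_i$ are known.

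Let $z\in\mathcal S$ be the accepted tuple. If $\|u_i\|\ge1/L$, the change $E_i=r_iu_i^*/\|u_i\|^2$ has norm at most $\gamma$. It is admissible because $Q_ir_i=r_i$ and $P_iu_i=u_i$. Since $u_i^*z_i=\|u_i\|^2$, it gives $(C_i+E_i)z_i=z_{i-1}$. If $\|u_i\|<1/L$, then $\|z_{i-1}-C_iz_i\|\le\gamma/L$. The new factors are contractions, so the new product satisfies $\|Cz_L-z_0\|\le\gamma$. Hence $\|h-o\|\le\gamma$, which gives $|\langle c,h\rangle|\ge1/24$ and $\|h\|\le4$.
\end{proof}

The last lemma analyzes Algorithm~\ref{alg:split}.

\begin{lemma}\label{lem:split}
Let $\xi,\delta,\rho\in(0,1/2]$, $\mu\in(0,1]$ and $\|C_i\|\le1-\xi$. With probability at least $1-\rho$, \textsc{Split} changes each factor by at most $\xi$ in norm and preserves all recorded orbits, and its input $c$ and output $(x,y)$ satisfy
\begin{equation}\label{eq:split}
c=(Cx,\mu x)+(\mu y,-C^*y)+e,\qquad\|e\|\le\delta\|c\|,
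\end{equation}
where $C$ is the final product. Each of the first two terms has norm at most $2\|c\|$. With $K$ and $T$ as in the algorithms, the number of passes is
\begin{equation}\label{eq:cost}
O\big(L^{5/2}\xi^{-1}\log^{3/2}(2/\mu)\log^2(1/\delta)\log(DKT/\rho)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=\xi/K\le1/24$. A failed search changes nothing, and a successful one changes each factor by at most $\gamma$. So $\|C_i\|\le1-\gamma$ before every search, and the total change is at most $\xi$.

Let $c'$ be the remainder at the start of an iteration. At least half of its squared norm lies in $\mathcal G(C)$ or in $\mathcal G(C)^\perp$. In the second case, at least half of the squared norm of $Jc'$ lies in $\mathcal G(C^*)$. By Lemma~\ref{lem:search}(i), one of the two searches succeeds. By Lemma~\ref{lem:search}(ii), and because $J$ is an isometry, $|\langle c',h\rangle|\ge\|c'\|\|h\|/100$ in both cases. The squared norm of the remainder is therefore multiplied by at most $1-10^{-4}$, and $(1-10^{-4})^K\le\delta^2$.

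The orbit that defines $h$ is recorded, and all later changes are admissible. So $h=(Cx',\mu x')+(\mu y',-C^*y')$ also holds for the final product. Summing over the iterations gives~\eqref{eq:split}. The first two terms there are orthogonal and their sum has norm at most $2\|c\|$, which bounds each of them.

There are at most $2KT$ calls to \textsc{Lanczos}, each with $\eta^{-1}=100LK\sqrt T/\xi$. Since $K=O(\log(1/\delta))$ and $T=O(L\log(2/\mu))$, Lemma~\ref{lem:lanczos} gives~\eqref{eq:cost}.
\end{proof}

\subsection{Proofs of main results for damped and least-norm regression}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
Run \textsc{Split} on the chain $C_i=A_i/2$ with the empty record, $c=(b,0)$, $\xi=\varepsilon/2$ and damping parameter $2^{-L}\mu$. Let $x'$ be its first output. Put $x=2^{-L}x'$ and $\widetilde A=(2C_1)\cdots(2C_L)$, using the final chain. Then $\widetilde A$ is an $\varepsilon$-perturbation, and $\mathcal G(C)=\{(\widetilde Av,\mu v):v\in\F^{n_L}\}$. The projection of $(b,0)$ onto this space is $(\widetilde Ax_\mu,\mu x_\mu)$. Projecting~\eqref{eq:split} onto it gives
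\[
\|\widetilde A(x-x_\mu)\|^2+\mu^2\|x-x_\mu\|^2\le\delta^2\|b\|^2 .
\]
Fact~\ref{fact:fourier} gives the tensor statement, and~\eqref{eq:cost} gives the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $b=0$, return $0$. Otherwise divide $b$ by its norm, divide each factor by $2$, and put $\xi=\varepsilon/20$. We show that the output of Algorithm~\ref{alg:leastnorm} is the exact least-norm solution after a change of at most $10\xi$ in each halved factor. Multiplying the output by $2^{-L}$ and by the original $\|b\|$ then proves the theorem.

\emph{Step 1: the procedure \textsc{Fit}.} We claim that it returns $(C,x,w)$ with
\begin{equation}\label{eq:fit}
\|C_i-A_i\|\le3\xi,\qquad C^*w=0,\qquad\|b-Cx-w\|\le2\xi,\qquad\|x\|\le2\xi^{-L}.
\end{equation}
We use induction on $L$. For $L=0$ the product is the identity and the claim is clear. For $L\ge1$, Lemma~\ref{lem:split} shows that after the call to \textsc{Split},
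\[
\|C_i-A_i\|\le\xi,\qquad\|b-Cx-w\|\le\xi,\qquad\|Cx\|\le2,\qquad\|C^*w\|=\mu\|C^*y\|\le2\xi^{2L+2}.
\]

Suppose first that $\|x\|>2\xi^{-L}$. Then $\|z_0\|<\xi^L\|z_L\|$, so the index $j$ exists. Since $j$ is the largest such index, $\|z_j\|\ge\xi^{L-j}\|x\|>0$. After rescaling we therefore have $\|x\|\le2\xi^{-L}$. By induction $\|x'\|\le2\xi^{-(j-1)}=\xi\|z_j\|$, so $C_j$ changes by at most a further $2\xi$. The new $C_j$ maps $z_j$ to $x'$, and hence $Cx=C_1\cdots C_{j-1}x'$. The new $w$ is annihilated by $(C_1\cdots C_{j-1})^*$, and so also by $C^*$. Thus~\eqref{eq:fit} follows from the same statement for the first $j-1$ factors.

Now suppose that $\|x\|\le2\xi^{-L}$. If $\|w\|\le\xi$, then~\eqref{eq:fit} holds once $w$ is set to zero. If $\|w\|>\xi$, then $\|w_L\|\le2\xi^{2L+2}<\xi^L\|w_0\|$, so the index $j$ exists. Since $j$ is the smallest such index, $\|w_{j-1}\|\ge\xi^{j-1}\|w_0\|>\xi^L$. The change to $C_j$ has norm at most $\xi$. After it $C_j^*w_{j-1}=0$, and so $C^*w=0$. The factors are contractions, so this change moves $Cx$ by at most
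\[
\frac{|\langle w_j,z_j\rangle|}{\|w_{j-1}\|}=\frac{|\langle w_L,x\rangle|}{\|w_{j-1}\|}\le\frac{2\xi^{2L+2}\cdot2\xi^{-L}}{\xi^L}=4\xi^2\le\xi .
\]
This proves~\eqref{eq:fit}.

\emph{Step 2: moving into the row space.} We now have $\|C_i\|\le1/2+3\xi\le1-\xi$, so Lemma~\ref{lem:split} applies to the last call to \textsc{Split}. That call brings the total change in each factor to at most $4\xi$. It leaves $C\bar x$ unchanged and keeps $C^*w=0$, because both orbits are recorded. The second component of~\eqref{eq:split} reads
\[
\bar x=\mu q+x+e_2,\qquad x=-C^*y,\qquad\|e_2\|\le\mu\|\bar x\|,
\]
and the lemma also gives $\|Cq\|\le2\|\bar x\|$. Hence $\|Cx-C\bar x\|\le3\mu\|\bar x\|\le\xi$. Put $b'=Cx+w$, so that $\|b'-b\|\le3\xi$. Since $x$ lies in the range of $C^*$ and $C^*w=0$, we have exactly $x=C^\dagger b'$.

\emph{Step 3: restoring the right-hand side.} The unit vector $\hat b=b'/\|b'\|$ satisfies $\|\hat b-b\|\le6\xi$. There is a unitary matrix $U$ over $\F$ with $U\hat b=b$ and $\|U-I\|=\|\hat b-b\|$. If the two vectors are parallel, take a multiple of the identity. Otherwise take the element of $SO(2)$ or $SU(2)$ on their span that maps $\hat b$ to $b$, extended by the identity; on the span, $U-I$ is a multiple of an isometry. Replace $C_1$ by $UC_1$. Each factor has now changed by at most $10\xi$, and
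\[
(UC)^\dagger b=C^\dagger\hat b=x/\|b'\|,
\]
which is the output.

\emph{Step 4: cost.} Let $\ell=\log(2/\varepsilon)$. All calls to \textsc{Split} have $\log(2/\mu)=O(L\ell)$. At most $L$ of them come from \textsc{Fit} and have $\log(1/\delta)=O(\ell)$. The last has $\log(1/\delta)=O(L\ell)$. Give each call failure probability $\rho/(p(L+1))$. By~\eqref{eq:cost} and $L\le D$, the number of passes is
\[
O\Big(\frac{L^{5/2}(L\ell)^{3/2}}{\varepsilon}\,\big(L\ell^2+L^2\ell^2\big)\log\frac{Dp}{\varepsilon\rho}\Big)=O\Big(\frac{L^6\ell^{7/2}}{\varepsilon}\log\frac{Dp}{\varepsilon\rho}\Big).\qedhere
\]
\end{proof}

\subsection{Proofs of the Gauss-Seidel rate and the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
A perturbation at one frequency extends by conjugation to a real tensor of the same norm. So the hypothesis holds at each frequency, and we may work with matrices. Put $\gamma=\Delta/2$ and $\theta=\gamma/(100L)$, so that $T\eta^2=\theta^2$.

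Suppose that the loop completes $T$ rounds. Each returned tuple has $N_s^0(z)=1$, so each round at least doubles $\prod_is_i$. Some $j$ therefore has $s_j\ge2^{T/L}\ge512(2/\gamma)^{2L}$. Collect the $T$ tuples as the columns of matrices $\mathbf z_i$, and put $\mathbf r_i=\mathbf z_{i-1}-A_i\mathbf z_i$. As in~\eqref{eq:sum}, $\sum_i\|\mathbf r_i\|_F^2/s_i\le\theta^2$. Apply Lemma~\ref{lem:mix} with $\mathbf u_i=\mathbf z_i$ and $\mathbf v_i=\mathbf z_{i-1}$. Fix $g$ satisfying~\eqref{eq:mix}, and put $z_i=L\mathbf z_ig$ and $r_i=z_{i-1}-A_iz_i$. Then
\[
z_0=0,\qquad\|z_j\|\ge(2/\gamma)^L,\qquad\|r_i\|\le\gamma\max\{1,\|z_i\|\}\quad\text{for all }i.
\]
The last inequality gives $\max\{1,\|z_{i-1}\|\}\le2\max\{1,\|z_i\|\}$, so $\|z_L\|\ge\gamma^{-L}$.

Since $z_0=0$, there is a largest index $q$ with $\|z_{q-1}\|<\gamma\|z_q\|$. For $i\ge q$ we have $\|z_i\|\ge\gamma^{L-i}\|z_L\|\ge1$, and so $\|r_i\|\le\gamma\|z_i\|$. In particular $\|A_qz_q\|\le2\gamma\|z_q\|$. The matrices
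\[
E_i=r_iz_i^*/\|z_i\|^2\quad(i>q),\qquad E_q=-A_qz_qz_q^*/\|z_q\|^2,\qquad E_i=0\quad(i<q)
\]
then define a $\Delta$-perturbation that annihilates $z_L\ne0$. This contradicts the hypothesis. So the loop makes at most $T$ calls, which gives the bound on passes. Each round at most doubles each weight, so $1\le s_i\le2^T$.

If the last call does not err, then $\frac{\eta^2}2N_s^0\le F_s^0\le2N_s^0$. The form $N_s^0$ is diagonal, and Gauss-Seidel is invariant under column scaling. We may thus assume that the matrix $W$ of~\eqref{eq:stacked} has full column rank, with squared singular values in $[\eta^2/2,2]$. It has at most $D$ columns. The system is consistent, so its residual $r$ lies in the range of $W$. A step on column $j$ lowers $\|r\|^2$ by $|\langle W_{:j},r\rangle|^2/\|W_{:j}\|^2$. The mean of this over $j$ is at least
\[
\frac{\|W^*r\|^2}{2D}\ge\frac{\eta^2}{4D}\|r\|^2 .
\]
Initially $\|r\|^2=\|b\|^2/s_1\le\|b\|^2$. Finally, if $z$ is an iterate and $z^\ddagger$ solves~\eqref{eq:stacked}, then
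\[
\|z_L-x^\ddagger\|^2\le s_LN_s^0(z-z^\ddagger)\le2^{T+1}\eta^{-2}\|r\|^2 .
\]
Taking expectations and averaging over the frequencies proves the theorem.
\end{proof}

For the lower bounds we use the following known result.

\begin{fact}[\cite{DEM}; see also~\cite{Shamir}]\label{fact:dem}
Let $\chi$ exceed an absolute constant. Suppose that a randomized algorithm, for every real square matrix $M$ with singular values in $[1/\chi,1]$ and every vector $f$, returns $x$ with $\|Mx-f\|\le\|f\|/2$ with probability at least $2/3$. Then on some input it uses $\Omega(\chi)$ products with $M$ or $M^*$.
\end{fact}

The bound in~\cite{DEM} is $\Omega(\chi\log(1/\tau))$ for accuracy $\tau$. The constants $1/2$ and $2/3$ above are immaterial, since a residual can be checked with one product and reduced by iterative refinement.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $A_1=M$ and $b=f$ as in Fact~\ref{fact:dem}, with $\chi=1/(3\varepsilon)$. If $\|E\|\le\varepsilon$, then $\|(M+E)^{-1}\|\le1/(2\varepsilon)$. So $x=(M+E)^{-1}f$ satisfies $\|Mx-f\|=\|Ex\|\le\|f\|/2$.

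(b) Take $M$ and $f$ as in Fact~\ref{fact:dem}, with $\chi=\kappa^L/4$, and set
\[
A_1=\dots=A_{L-1}=\begin{pmatrix}I&0\\0&\kappa^{-1}I\end{pmatrix},\qquad A_L=\frac12\begin{pmatrix}M\\\kappa^{-1}I\end{pmatrix},\qquad b=\frac12\begin{pmatrix}f\\0\end{pmatrix}.
\]
All factors have full column rank and singular values in $[1/(2\kappa),1]$. A pass costs one product with $M$ and one with $M^*$. We have
\[
4\|Ax-b\|^2=\|Mx-f\|^2+\kappa^{-2L}\|x\|^2,
\]
and this is at most $\|f\|^2/16$ at $x=M^{-1}f$. So any $x$ whose residual is at most twice the minimum satisfies $\|Mx-f\|\le\|f\|/2$.

(c) Let $t_0=2^{-L}$, and let $t_1,\dots,t_k$ be the positive zeros of the Chebyshev polynomial $T_{2k}$. These are at least $\sin(\pi/(4k))\ge1/(2k)\ge2^{-L}$. Take every factor equal to $\mathrm{diag}(t_0,\dots,t_k)^{1/L}$, and let $b=(\sqrt k,1,\dots,1)$. For $\varepsilon=1/(20L)$, every $\varepsilon$-perturbation is invertible and satisfies
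\[
\|\widetilde A^{-1}-A^{-1}\|\le2^L\big((1-2\varepsilon)^{-L}-1\big)\le2^L/9 .
\]
Suppose that $x=\widetilde A^{-1}b$ lies in the given span. Then $x=\phi(A)b$ with $\phi=\sum_mc_mT_m$, where $m$ runs over the odd integers between $0$ and $2k$. Since $\|b\|=\sqrt{2k}$, the first coordinate of $x$ gives $\phi(t_0)\ge(1-\sqrt2/9)2^L>0.8\cdot2^L$. The discrete orthogonality of the Chebyshev polynomials gives
\[
\frac k2\sum_mc_m^2=\sum_{j=1}^k\phi(t_j)^2\le\|x\|^2\le2k\Big(\frac{10}9\Big)^24^L .
\]
For odd $m$ we have $|T_m(t_0)|\le mt_0$, and $\sum_mm^2\le4k^3/3$. By the Cauchy--Schwarz inequality,
\[
\phi(t_0)\le2^{-L}\cdot\frac{2k^{3/2}}{\sqrt3}\cdot\frac{20}9\,2^L<3k^{3/2}\le0.75\cdot2^L,
\]
a contradiction.
\end{proof}

\section{Conclusion}

Every factorized regression problem can be solved to factorwise backward error $\varepsilon$ in a number of passes that is polynomial in the number of factors, nearly linear in $1/\varepsilon$ and logarithmic in the dimensions. No condition on shape, rank or consistency is needed. Without the perturbation, the problem takes exponentially many passes in the worst case. When the factors stay away from a singular product, the same rescaling lets randomized Gauss-Seidel converge linearly to the solution of a consistent system.

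These are complexity results in exact arithmetic. We have not run numerical experiments, and we have not tried to reduce the constants or the powers of $L$. Three questions remain open: the optimal dependence on $L$, the behavior of the methods in floating-point arithmetic, and whether the weights can be updated during a single Gauss-Seidel run.

\end{document}
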